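# How Sensitive Can a Stable Transformer Be? The Optimal Trade-off for Wide Encoders at Gaussian Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep transformers are usually stabilized by weakening their residual branches. For the scalings around DeepScaleLM, Kedia et al. (2024) give a gradient bound that is exponential in the total branch strength, or sensitivity. We find the best trade-off over all layerwise residual scalings, activations, attention temperatures and dropout rates. Our setting is the infinite-width limit at initialization, with independent centered Gaussian weights, bidirectional softmax heads of fixed size, and equally correlated input tokens. With dropout, forward variance, gradient variance and token correlation can all be conserved up to constants while the attention sensitivity $S$ grows linearly in depth, but the differences between tokens become noise. We therefore measure the distortion $D$, the largest ratio of gradient gain to retained token signal. For small branches, the optimal $\log D$ is asymptotically $S/2$. For arbitrary schedules on sufficiently long sequences, it is $(1+o(1))\sqrt{S\log S}$. We prove matching bounds, including the leading constant, in every joint limit of large distortion and large sequence length.

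## 1 Introduction

Deep transformers suffer from unstable gradients and rank collapse (Dong et al., 2021; Noci et al., 2022). Kedia et al. (2024) study both problems by propagating variances and token correlations through the model. Their method, DeepScaleLM, gives each branch of an $N$-layer model a fraction $\beta^2=\Theta(1/N)$ of the variance. They call $N\beta^2$ the sensitivity, after Davis et al. (2021), and observe that low sensitivity hurts performance. Their bound on the change in gradient variance is exponential in the sensitivity, so they keep it constant. They also propose dropout as a remedy for rank collapse.

This leaves open how much sensitivity a better scheme could afford. A scheme may vary its scaling from block to block, sharpen its attention, add dropout, or use nonlinearities to separate the tokens that attention merges. A limit on all schemes has to allow any combination of these.

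We solve this optimization problem for wide encoders with independent Gaussian weights, on the equally correlated inputs used in that theory. We first show that dropout can satisfy the usual moment criteria at sensitivity $\Theta(N)$, while erasing the token signal. We then determine the largest sensitivity when the lost signal is counted. The exponential trade-off is unavoidable for small branches. It can be beaten by alternating long stretches of attention with short, strongly nonlinear stretches, and no other schedule does better to leading order.

**Table 1.** Attention sensitivity attainable in the setting of Section 2, for sequence length $L$. The last three rows give the optimum to leading order as $B,L\to\infty$.

| Schemes | Requirement | Sensitivity | Result |
|---|---|---|---|
| With dropout | Moments conserved up to constants | $\Theta(N)$ | Theorem 3 |
| Vanishingly small branches | $D\le e^B$ | $2B$ | Theorem 4 |
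| All, $\log L\ge B$ | $D\le e^B$ | $B^2/(2\log B)$ | Theorem 5 |
| All, $\log L\ll B$ | $D\le e^B$ | $B\log L/\log\log L$ | Theorem 5 |

## 2 Moments of Wide Transformers

### 2.1 Initialization and Scaling Schemes

Fix $L\ge2$ and $r_0\in(0,1)$. The input $X_0\in\mathbb R^{L\times d}$ has centered rows and satisfies
$$X_0X_0^\top/d=(1-r_0)I+r_0\mathbf 1\mathbf 1^\top .$$
A *scheme* is a sequence of $M$ blocks. A block maps $X$ to $\mathrm{LN}(\lambda X+\beta F(X))$ in a Post-LN model, or to $\lambda X+\beta F(\mathrm{LN}(X))$ in a Pre-LN model. The branch is
$$F(X)=\mathrm{Dropout}\Big(H^{-1/2}\sum_{a=1}^H\Phi(XW_a)\,U_a\Big).$$
All weights are independent. The entries of $W_a$ are $\mathcal N(0,1/d)$, and those of $U_a$ are $\mathcal N(0,1)$. The input and output dimensions of $\Phi$ do not depend on $d$. There are two kinds of block.

**FFN Block.** Row $i$ of $\Phi(Z)$ is $\varphi(Z_i)$. The function $\varphi$ may have vector inputs and outputs. It is locally Lipschitz, and its derivative is polynomially bounded and continuous almost everywhere. This covers ReLU, GeLU and gated units at any weight variance. A constant coordinate of $\varphi$ acts as an output bias.

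**Attention Block.** Here $Z=(Q,K,V)$ and $\Phi(Z)=AV/\sqrt{d_v}$, where $V$ has $d_v$ columns and $A_{ij}=\mathrm{softmax}_j f(Q_i,K_j)$. The score $f$ is any $C^1$ function with polynomially bounded gradient, such as a dot product at any temperature. Dropout may also be applied to $A$.

Every choice may depend on the block, on $M$ and on $L$. The blocks may come in any order, since identity blocks can be inserted to make the two kinds alternate.

Write $\ell=\lambda^2$ and $c=\beta^2$. As in DeepScaleLM, we normalize $(\lambda,\beta)$ so that the limiting variance after each residual addition is $1$. This only rescales the stream, and loses no generality.

### 2.2 Moments of the Blocks

Let $\tilde X_n$ be a second forward pass with the same input and weights but independent dropout masks. Given $k\le n$, let $\dot X_n$ be the derivative of $X_n$ with respect to $X_k$ in a standard Gaussian direction.

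**Proposition 1.** *Fix a scheme and let $d,H\to\infty$. Then $X_nX_n^\top/d$, $X_n\tilde X_n^\top/d$ and $\dot X_n\dot X_n^\top/d$ converge in probability to matrices $\Sigma$, $C$ and $T$. A block updates them by*
$$\Sigma^+=\ell\Sigma+c\,\mathbb E\,\Phi\Phi^\top,\qquad C^+=\ell C+c\,\mathbb E\,\Phi\tilde\Phi^\top,\qquad T^+=\ell T+c\,\mathbb E\,\dot\Phi\dot\Phi^\top,\tag{1}$$
*starting from $C=\Sigma$ at depth $0$ and $T=I$ at depth $k$.*

*Here $\Phi$ and $\tilde\Phi$ are evaluated at centered Gaussian matrices $Z,\tilde Z$. Their column pairs are independent, with covariances $\Sigma$ and cross-covariance $C$. The derivative $\dot\Phi$ is taken in an independent direction with i.i.d. $\mathcal N(0,T)$ columns. Output dropout is represented by an independent mean-one mask on each row of $\Phi$ and $\tilde\Phi$.*

*Suppose the gradient at $X_n$ is independent of the network and has i.i.d. $\mathcal N(0,\Gamma)$ columns. Then the variance of the gradient at $X_k$, conditional on the network and averaged over entries, converges in probability to $\operatorname{tr}(\Gamma T)/L$.*

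The proof is in Appendix A. The recursion (1) keeps the query and key gradients, and holds at every $L$.

By symmetry, each matrix has one diagonal value and one off-diagonal value. We use four quantities:
$$r=\Sigma_{12},\qquad s=C_{11}-C_{12},\qquad g=T_{11},\qquad G=T_{11}+(L-1)T_{12}.$$
The first is the token correlation. The *token signal* $s$ measures the part of the difference between two tokens that survives a change of dropout masks. Without dropout, $s=1-r$.

If the incoming gradient has token correlation $r_g\in[0,1]$, its variance is multiplied between depths $n$ and $k$ by the *gradient gain*
$$(1-r_g)\,g_{k,n}+r_g\,G_{k,n}.$$
Appendix B shows that $g\le G$, so $G$ is the largest such gain.

### 2.3 Sensitivity and Distortion of the Entire Model

The *share* of an attention block is the variance that its branch contributes, not counting dropout noise:
$$w=c\,\mathbb E|(AV)_1|^2/d_v\in[0,1].$$
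The *sensitivity* and *distortion* of a scheme are
$$S=\sum_{\text{attention blocks}}w,\qquad\qquad D=\max_{0\le k\le n\le M}\ \frac{G_{k,n}}{s_n/s_k}.$$
We set $D=\infty$ unless every $s_n$ is positive.

For unit-variance branches without dropout, $S$ is the quantity $N\beta^2$ of Kedia et al. We count only attention because FFN variance is free: a linear FFN branch without dropout changes none of the three matrices.

Distortion is large only if gradients explode or the token signal collapses. If all gains are at most $D_1$, and the signal never falls by more than a factor $D_2$, then $D\le D_1D_2$.

Our bounds follow three numbers through the model:
$$x_n=\log\frac{g_{0,n}s_0}{s_n},\qquad y_n=\log\frac{G_{0,n}s_0}{s_n},\qquad \psi_n=\psi\Big(\frac{r_n}{r_n+s_n}\Big),$$
where
$$\psi(t)=\frac{1-t}{\log(1/t)}=\int_0^1t^z\,dz .$$
The function $\psi$ is increasing and concave on $(0,1]$, with $\psi(1)=1$.

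**Lemma 2.** *Suppose $D<\infty$. Then $x_0=y_0=0$ and $x_n\le y_n\le x_n+\log L$. In every block, $\delta=x^+-x$ is nonnegative.*

*For an attention block, there is $\alpha\in[0,1]$ such that*
$$w\le\alpha+2\delta,\qquad y^+\ge y+\alpha,\qquad \psi^+\ge\psi+\alpha(1-\psi).\tag{2}$$
*For an FFN block,*
$$y^+\ge y-\frac{2(e^\delta-1)}{\psi},\qquad \psi^+\ge e^{-\delta}\psi.\tag{3}$$

The proof is in Appendix B. Attention raises $y$. An FFN block can lower $y$ again, but only by raising $x$, and no block can lower $x$.

## 3 Limits of Initialization and Scaling

### 3.1 Conserving Moments with Dropout

The usual goals are unit forward variance, conserved gradient variance, and token correlation bounded away from $1$. These goals do not limit the sensitivity.

**Theorem 3.** *Let $L\ge16$, $r_0=2/3$ and $0<a\le1/20$. There is a layer, consisting of a bilinear FFN block with bias and dropout $0.1$ followed by a uniform attention block, whose $N$-fold repetition satisfies the following for every $N$.*

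1. *After every layer, the variance is $1$ and the token correlation is $2/3$.*
2. *Between any two layer boundaries, the gradient gain lies in $[1/2,4]$ for every $r_g\in[0,1]$.*
3. *The sensitivity is at least $aN/(1+a)$.*
4. *The token signal at the output is at most $e^{-aN}s_0$.*

The proof is in Appendix D.2. Tokens stay apart in this model only because they receive different dropout masks. This is why distortion is defined through $s$ instead of $1-r$.

### 3.2 The Exponential Trade-off for Small Branches

Call a scheme *$\varepsilon$-small* if every attention block has $w\le\varepsilon$ and every FFN block has $c\,\mathbb E\|\nabla\varphi\|_F^2\le\varepsilon\ell$. The expectation is over a standard Gaussian input. DeepScaleLM has $\varepsilon=O(1/N)$.

**Theorem 4.** *For $0<\varepsilon<1$, every $\varepsilon$-small scheme satisfies*
$$S\le\frac{2\log D}{1-\varepsilon}.$$
*The constant $2$ is optimal. Given $r_0$ and $\xi>0$, for all sufficiently large $B$ and $L$ and every $\varepsilon>0$, some $\varepsilon$-small scheme without dropout has $D\le e^B$ and $S\ge(2-\xi)B$.*

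The two parts are proved in Appendices C.1 and D.3.

### 3.3 The Optimal Trade-off

Let $S^*(B,L)$ be the supremum of $S$ over all schemes, of any depth, with $D\le e^B$.

**Theorem 5.** *Fix $r_0$ and let $m=\min(B,\log L)$. As $m\to\infty$, uniformly in $B$ and $L$,*
$$\boxed{\;S^*(B,L)=\Big(1+O\Big(\frac{\log\log m}{\log m}\Big)\Big)\,\frac{m(2B-m)}{2\log m}\;}$$
*This value is attained, up to the stated error, without dropout, using only uniform attention and FFN branches that are bilinear or constant. In that scheme, $1-r_n\ge1/(2m)$ at every depth, and all gradient gains lie in $[1/(2m),\,2me^B]$.*

The upper bound is proved in Appendix C.2, and the construction is in Appendix D.4. The upper bound also holds for every $L\ge2$ with $m$ replaced by $B$. Inverting it, the least distortion at sensitivity $S$, over all sequence lengths, is
$$D=\exp\Big((1+o(1))\sqrt{S\log S}\Big).$$
For a fixed large $L$ and $S\to\infty$, the growth is exponential again. Its optimal rate is asymptotic to $\log\log L/\log L$.

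**The Optimal Schedule.** The construction works in phases. A phase first accumulates sensitivity $z\le m$, which multiplies the gain of correlated gradients by about $e^z$. It then applies $O(\log m)$ bilinear blocks with no skip connection. These decorrelate the gradient and cancel the factor $e^z$, at a permanent cost of a factor $O(m)$.

Phase $i$ can therefore use $z\approx B-i\log m$. It must also keep $z\le\log L$, because a fraction $1/L$ of the gain passes to uncorrelated gradients, where it cannot be cancelled. Summing over phases gives the formula.

**Uncorrelated Gradients.** The obstruction also appears in the ordinary end-to-end Jacobian norm. The upper bound uses only $\max_ny_n\le B$, and Lemma 2 gives $y_n\le x_M+\log L$. So it remains valid with
$$B=\log\big(L\,g_{0,M}\,s_0/s_M\big).$$

**Distance from Rank Collapse.** The construction lets $1-r$ fall to order $1/m$. The next bound, proved in Appendix C.3, shows that every scheme within a constant factor of the optimum has $\min_ns_n=O((\log m)/m)$.

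**Proposition 6.** *If $D\le e^B$ and $s_n\ge s_{\min}>0$ for all $n$, then $S\le2B+2(B+1)/s_{\min}$.*

## 4 Related Works

**Signal Propagation.** Correlation maps for wide networks go back to Poole et al. (2016), and their power series form to Daniely et al. (2016). Martens et al. (2021) use this form to control deep compositions. Schoenholz et al. (2017) compare passes with independent masks and show that dropout destroys the critical point of a fully connected network. Our definition of $s$ follows their comparison.

For transformers, we take the input model, the tracking of gradient correlation and the question itself from Kedia et al. (2024). Giorlandino and Goldt (2025) treat non-uniform attention on long sequences. Alekseev (2026) derives Jacobian recurrences with a cross-position term under uniform attention, of the kind used in our constructions. The stretched exponential in that work comes from replacing LayerNorm, and is a different effect from ours. Proposition 1 is a routine limit in this tradition.

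**Rank Collapse and Gradients.** Two works are closest to ours. Cowsik et al. (2024) define a token-angle exponent and a gradient exponent, and seek initializations where both vanish. Scardala et al. (2026) study a continuous-depth model of finite width. At collapsed configurations, they prove that attention opens a gap between the growth rates of common and relative token perturbations. Lu (2026) also separates these two modes, to explain training failures.

The inequality $y^+\ge y+\alpha$ expresses the same asymmetry. The exponents in these works are for coefficients that are constant in depth. Our contribution is to determine how much of the gap nonlinear blocks can cancel away from collapse, and to optimize over all schedules.

**Modified Attention and Initialization.** He et al. (2023) and Noci et al. (2023) alter the attention matrix. Trockman and Kolter (2023) correlate the value and output weights, and Lu (2026) scales the token mean separately. These methods lie outside our class; see Appendix E.

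## 5 Conclusion

We determined the optimal trade-off between attention sensitivity and distortion for wide Gaussian encoders on equally correlated inputs. Dropout can remove the trade-off from the usual moments, but not from the token signal. Small branches allow sensitivity about $2\log D$. General schedules allow about $(\log D)^2/(2\log\log D)$ on long sequences, and no choice of activation, temperature or dropout rate allows more.

## A The Wide Limit

We prove Proposition 1. Stack $X$, $\tilde X$ and, from depth $k$ onward, $\dot X$ into one matrix $\mathbf X$. We show by induction that, in probability, the row means vanish and $\mathbf X\mathbf X^\top/d$ converges, with zero cross terms between $\dot X$ and $(X,\tilde X)$. This holds at the input, and it continues to hold when the independent Gaussian direction is added.

**Branch.** Given $\mathbf X$, the matrices $\mathbf XW_a$ are i.i.d. with $\mathcal N(0,\mathbf X\mathbf X^\top/d)$ columns. The stacked features $(\Phi,\tilde\Phi,\dot\Phi)$ have locally bounded fourth moments as functions of this covariance.

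Their second moments are continuous at the limiting covariance, by dominated convergence. Indeed, each limiting row of $Z$ is standard Gaussian, so it is almost surely a continuity point of the derivative. Chebyshev's inequality now shows that the average feature Gram matrix converges to its expectation. The cross terms involving $\dot\Phi$ vanish, because $\dot\Phi$ is linear in an independent centered direction.

**Residual Addition.** Given the features and $\mathbf X$, the $d$ output columns of the branch are i.i.d. and centered. Chebyshev's inequality shows that their Gram matrix converges, and that their row means and normalized inner products with $\mathbf X$ vanish. Entrywise output masks have the same second moments as row masks. This gives (1).

**LayerNorm.** A row entering LayerNorm has mean $o(1)$ and mean square $1+o(1)$. Its tangent has mean $o(1)$ and normalized inner product $o(1)$ with the row. LayerNorm and its derivative therefore change these vectors by $o(\sqrt d)$. Neither placement affects the limit.

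**Backward Pass.** Put $Y=\operatorname{tr}(\Gamma\dot X_n\dot X_n^\top)/(Ld)$. Transposing the Jacobian shows that the backward variance is $\mathbb E[Y\mid\text{network}]$, where the network includes its masks. We have shown that $Y\to\operatorname{tr}(\Gamma T)/L$ in probability.

Conditionally, $Y$ is a positive semidefinite Gaussian quadratic form, so its second moment is at most three times its squared mean. By the Paley–Zygmund inequality, $Y$ is at least half its conditional mean with conditional probability at least $1/12$. The conditional mean and second moment are therefore bounded in probability. Cauchy–Schwarz then shows that the conditional mean has the same limit as $Y$. ∎

## B Inequalities for Transformer Blocks

We prove Lemma 2. Masks have mean one and are independent across rows and passes. They therefore do not affect $\mathbb E\,\Phi\tilde\Phi^\top$, and they add nonnegative multiples of $I$ to $\mathbb E\,\Phi\Phi^\top$ and $\mathbb E\,\dot\Phi\dot\Phi^\top$.

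Write $\rho=C_{12}$, $q=r+s$ and $t=r/q$. Cauchy–Schwarz gives $s\le1-r$, so $q\le1$. Alongside the lemma, we prove by induction that
$$r>0,\qquad 0\le\rho\le r,\qquad T_{12}\ge0.\tag{4}$$
Since $T$ is positive semidefinite, (4) implies $g\le G\le Lg$. This is the claim $x\le y\le x+\log L$.

### B.1 Attention Block

The value columns are i.i.d. and independent of $A$, so we may take $d_v=1$.

**Forward Pass.** Decompose the queries of the two passes as
$$(Q_i,\tilde Q_i)=(Q_0,\tilde Q_0)+(\zeta_i,\tilde\zeta_i),$$
with independent Gaussian summands. In each coordinate, their covariances are
$$\begin{pmatrix}r&\rho\\ \rho&r\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1-r&s\\ s&1-r\end{pmatrix}.$$
Condition on $Q_0$, $\tilde Q_0$ and the keys of both passes. The pairs of attention rows $(A_i,\tilde A_i)$ are then i.i.d. Call their conditional mean $(\mu,\tilde\mu)$, and set
$$\eta=\mathbb E|A_1-\mu|^2=\tfrac12\mathbb E|A_1-A_2|^2.$$
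The branch variance without masks is $v=r+(1-r)\mathbb E|A_1|^2$, and $w=cv$. Since $A_1$ is a probability vector,
$$\eta\le\mathbb E|A_1|^2\le v\le1.$$
Define
$$h=\ell+c\eta,\qquad\alpha=w-c\eta\ge0.$$
Unit variance gives $h+\alpha=\ell+w\le1$. From (1),
$$r^+=\ell r+c\big(r+(1-r)\mathbb E|\mu|^2\big)=hr+\alpha,$$
$$\rho^+=\ell\rho+c\big(\rho+s\,\mathbb E\langle\mu,\tilde\mu\rangle\big),$$
$$s^+=\ell s+\tfrac{cs}{2}\,\mathbb E\langle A_1-A_2,\tilde A_1-\tilde A_2\rangle\le hs.$$
The last step is Cauchy–Schwarz. Likewise $0\le\mathbb E\langle\mu,\tilde\mu\rangle\le\mathbb E|\mu|^2$, so $0\le\rho^+\le r^+$. As $s^+>0$, we have $h>0$ and $r^+>0$.

Using $q\le1$ and $h+\alpha\le1$,
$$1-t^+\le\frac{hs}{hq+\alpha}\le(1-t)\frac h{h+\alpha}\le(1-t)(1-\alpha).$$
Monotonicity and concavity of $\psi$ give $\psi^+\ge(1-\alpha)\psi+\alpha$.

**Backward Pass.** The derivative of $AV$ has a value term, a query term and a key term. They are uncorrelated, since $\dot V,\dot Q,\dot K$ are independent and centered.

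The value term has second moment $\mathbb E\,ATA^\top$. Its diagonal entry is
$$T_{12}+(g-T_{12})\mathbb E|A_1|^2\ge g\eta.$$
The entries of $A^\top\mathbf 1$ sum to $L$, so $|A^\top\mathbf 1|^2\ge L$. Hence
$$\tfrac1L\mathbf 1^\top ATA^\top\mathbf 1=LT_{12}+\tfrac1L(g-T_{12})|A^\top\mathbf 1|^2\ge G.$$

For the query term, the derivatives of the entries of $A_1$ sum to zero. The common component of the values therefore cancels, and the diagonal entry is
$$g(1-r)\,\mathbb E\|\partial A_1/\partial Q_1\|_F^2.$$
The Gaussian Poincaré inequality states that $\operatorname{Var}u(\zeta)\le\sigma^2\mathbb E|\nabla u(\zeta)|^2$ for $\zeta\sim\mathcal N(0,\sigma^2I)$. Apply it in $\zeta_1$ to each entry of $A_1$. It shows that the last display is at least $g\eta$.

The key term and the masks add positive semidefinite matrices. Thus
$$g^+\ge(\ell+2c\eta)\,g,\qquad G^+\ge(\ell+c)\,G.$$

To check $T^+_{12}\ge0$, split $\dot Q_i$ into a common part and i.i.d. individual parts, which (4) permits. Condition on everything except the individual parts of $Q$ and $\dot Q$. The rows of the derivative of $AV$ are then i.i.d., so their cross moment is nonnegative.

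**Combining the Two Passes.** Since $s^+\le hs$, $h\le1$ and $c\ge w$,
$$\delta\ge\log(1+c\eta),\qquad y^+-y\ge\log\frac{h+\alpha}h\ge\alpha.\tag{5}$$
Finally, $c\eta\le w\le1$ gives $c\eta\le2\log(1+c\eta)\le2\delta$. This proves (2).

### B.2 FFN Block

Let $Z,Z'$ be standard Gaussian vectors with cross-covariance $zI$, where $0\le z\le1$. We use two standard consequences of the Hermite expansion (see Daniely et al., 2016). When $\varphi$ and $\nabla\varphi$ are square integrable, $\mathbb E\langle\varphi(Z),\varphi(Z')\rangle$ is a power series in $z$ with nonnegative coefficients. Its derivative is $\mathbb E\langle\nabla\varphi(Z),\nabla\varphi(Z')\rangle$. Put
$$\kappa(z)=\ell z+c\,\mathbb E\langle\varphi(Z),\varphi(Z')\rangle=\sum_{j\ge0}\kappa_jz^j.$$

**Forward Pass.** We have $r^+=\kappa(r)$ and $\rho^+=\kappa(\rho)$. By convexity and $\rho\le r$,
$$s^+=\kappa(\rho+s)-\kappa(\rho)\le hs,\qquad\text{where now}\quad h=\frac{\kappa(q)-\kappa(r)}s.$$
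As $s^+>0$, the function $\kappa$ is not constant, and $h,r^+>0$.

**Backward Pass.** We have $g^+\ge\kappa'(1)g$ and $T_{12}^+=\kappa'(r)T_{12}$. This preserves (4) and gives $G^+\ge\kappa'(r)G$. Set $\gamma=\kappa'(q)/h\ge1$ and $\theta=\kappa'(r)/h$. Then
$$\delta\ge\log\gamma,\qquad y^+-y\ge\log\theta.\tag{6}$$

**Decrease of $y$.** For $j\ge1$, define
$$\omega_j=\frac{\kappa_j(q^j-r^j)}{hs},\qquad\gamma_j=\frac j{1+t+\dots+t^{j-1}}\ge1.$$
The $\omega_j$ sum to $1$. Direct substitution gives $\gamma=\sum\omega_j\gamma_j$ and $\theta=\sum\omega_j\gamma_jt^{j-1}$.

Chebyshev's sum inequality for two decreasing sequences gives
$$j-\sum_{i=0}^{j-1}t^i=(1-t)\sum_{i=0}^{j-1}(j-1-i)\,t^i\ge\frac{(1-t)(j-1)}2\sum_{i=0}^{j-1}t^i.$$
That is, $(j-1)(1-t)\le2(\gamma_j-1)$. Applying Jensen's inequality to $\theta\ge\sum\omega_jt^{j-1}$,
$$\log\frac1\theta\le\log\frac1t\,\sum_j\omega_j(j-1)\le\frac{2(\gamma-1)}{\psi(t)}.$$
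With (6), this is the first inequality in (3).

**Decrease of $\psi$.** Let $(\nu_j)_{j\ge1}$ be the probability vector proportional to $\kappa_jq^j$, and let $\bar t=\sum\nu_jt^j$. Then
$$t^+\ge\frac{\kappa(r)}{\kappa(q)}\ge\frac{\kappa(r)-\kappa_0}{\kappa(q)-\kappa_0}=\bar t,\qquad\qquad\gamma=\frac{1-t}{1-\bar t}\sum_jj\nu_j.$$
Jensen's inequality gives $\log(1/\bar t)\le\log(1/t)\sum j\nu_j$. Therefore
$$\psi^+\ge\psi(\bar t)\ge\psi(t)/\gamma\ge e^{-\delta}\psi.$$
This completes the proof of Lemma 2. ∎

## C Bounds for the Entire Transformer Model

### C.1 Small Branches

Assume $D<\infty$ and let $\nu=(1+\varepsilon)/(1-\varepsilon)$. We track $y+\nu x$.

**FFN Blocks.** Here $h\ge\ell$ and $\kappa'(q)\le(1+\varepsilon)\ell$, so $\gamma=1+\tau$ with $0\le\tau\le\varepsilon$. The function $\kappa'$ is convex, and $h$ is its average over $[r,q]$. Hence $\gamma+\theta\ge2$, and
$$-\log\theta\le\frac\tau{1-\tau}\le\frac{\nu\tau}{1+\tau}\le\nu\log\gamma.$$
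By (6), $y+\nu x$ does not decrease.

**Attention Blocks.** Here $c\eta\le\varepsilon$, so $\nu\log(1+c\eta)\ge c\eta$. By (5), $y+\nu x$ increases by at least $\alpha+c\eta=w$.

Summing over the blocks,
$$S\le y_M+\nu x_M\le(1+\nu)\log D=\frac{2\log D}{1-\varepsilon}.\qquad∎$$

### C.2 Arbitrary Schemes

Suppose $y_n\le B$ for all $n$. Write $\Lambda=\log L$ and
$$\mathcal I=\int_0^B\min(z,\Lambda)\,dz=\frac{m(2B-m)}2.$$
We prove that, for every $b>0$,
$$S\le\frac{\mathcal I}b+m+2B+\Big(\frac Bb+1\Big)\big(4e^b+b+3\big).\tag{7}$$
Set $\alpha_n=0$ for FFN blocks. Since $x_M\le B$, (2) gives $S\le2B+\sum_n\alpha_n$.

**Dividing the Depth into Windows.** The sequence $x_n$ is nondecreasing. For each integer $0\le j\le B/b$, the depths with $jb\le x_n<(j+1)b$ therefore form an interval $[n_0,n_1]$, possibly empty. Assign block $n$ to the window that contains depth $n-1$. We claim that the blocks assigned to window $j$ satisfy
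$$\sum\alpha_n\le\min(B-jb,\Lambda)+4e^b+b+3.\tag{8}$$

The block that leaves the window contributes at most $1$. If the other blocks contribute less than $1$, then (8) holds. Otherwise, let $n_*\le n_1$ be the first depth with $\sum_{n_0<n\le n_*}\alpha_n\ge1$. This sum is at most $2$.

**Bounding $\psi$ within a Window.** Put $\Psi_n=e^{x_n-jb}\psi_n$. For $n_0<n\le n_1$, inequalities (2) and (3) give
$$1-\Psi_n\le(1-\alpha_n)(1-\Psi_{n-1}).$$
Since $\Psi_{n_0}\ge0$, it follows that $\Psi_n\ge1-e^{-1}\ge1/2$ for $n_*\le n\le n_1$.

**Bounding the Decrease of $y$.** By (3), an FFN block $n\in(n_*,n_1]$ lowers $y$ by at most
$$\frac{2(e^{x_n-x_{n-1}}-1)}{\psi_{n-1}}\le4\big(e^{x_n-jb}-e^{x_{n-1}-jb}\big).$$
These terms sum to at most $4e^b$. Each attention block raises $y$ by at least $\alpha_n$, so
$$\sum_{n_*<n\le n_1}\alpha_n\le y_{n_1}-y_{n_*}+4e^b.$$
Now $y_{n_*}\ge jb$ and $y_{n_1}\le\min(B,(j+1)b+\Lambda)$. This proves (8).

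**Summing over Windows.** Comparing a monotone sum with its integral,
$$\frac{\mathcal I}b\le\sum_{j=0}^{\lfloor B/b\rfloor}\min(B-jb,\Lambda)\le\frac{\mathcal I}b+m.\tag{9}$$
This gives (7).

Choose $b=\log m-\log\log m$. Since $m\le B$ and $\mathcal I\ge mB/2$, the terms after the first in (7) total $O(1/\log m)\cdot\mathcal I/b$. This proves the upper bound in Theorem 5.

The same proof works with $\Lambda=\infty$. That gives the bound with $m=B$ for every $L$. ∎

### C.3 Schemes That Stay Away from Collapse

Convexity of $z\mapsto t^z$ gives $\psi(t)\le(1+t)/2$. Hence
$$1-\psi\ge\frac{1-t}2=\frac s{2q}\ge\frac{s_{\min}}2.$$
By (2), an attention block raises $\psi$ by at least $\alpha s_{\min}/2$. By (3), an FFN block lowers it by at most $\delta$. As $\psi\in(0,1]$,
$$\frac{s_{\min}}2\sum_n\alpha_n\le1+B.$$
Together with $S\le2B+\sum_n\alpha_n$, this proves Proposition 6. ∎

## D Constructions

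### D.1 Elementary Blocks

For an interval starting at depth $k$, write $\hat g=g_{k,n}s_k/s_n$ and $\hat G=G_{k,n}s_k/s_n$. Both start at $1$. We use three blocks without dropout, whose updates follow directly from (1).

**Uniform Attention.** Take the score $f=0$, and let $v=r+(1-r)/L$. A share $w<1$ corresponds to $\ell=1-w$ and $c=w/v$. The block multiplies both $1-r$ and $s$ by $1-w$. With $\chi=w/((1-w)v)$,
$$g^+=(1-w)(g+\chi G/L),\qquad G^+=(1-w)(1+\chi)G.\tag{10}$$
Since $v^+=(1-w)v+w$, this gives
$$\hat g^+=\hat g+\frac{\chi\hat G}L,\qquad\hat G^+=(1+\chi)\hat G,\qquad1+\chi=\frac{v^+}v\cdot\frac s{s^+}.\tag{11}$$

**Bias.** A constant $\varphi$ gives $\kappa(z)=1-\ell+\ell z$. The block multiplies $1-r$, $s$, $g$ and $G$ by $\ell$. It can raise $r$ to any value below $1$ without changing $\hat g$ or $\hat G$.

**Squaring.** Take $\ell=0$, $c=1$ and $\varphi(z_1,z_2)=z_1z_2$, so that $\kappa(z)=z^2$. In a scheme without dropout, $r^+=r^2$ and
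$$\hat g^+=\gamma\hat g,\qquad\hat G^+-\hat g^+=\gamma r\,(\hat G-\hat g),\qquad\gamma=\frac2{1+r}=\frac{2s}{s^+}.\tag{12}$$

### D.2 Conserving Moments with Dropout

Let $\tau\in[2/3,1]$, to be chosen below. The FFN block has output dropout $0.1$ and
$$c=1,\qquad\varphi(z_1,z_2)=3\sqrt a\,(\sqrt\tau,\,z_1z_2),\qquad\ell=1-10a(1+\tau)\ge0.$$
Its output variance is $1$, and $\kappa(z)=9a\tau+\ell z+9az^2$.

**Forward Pass.** We have $1-\kappa(2/3)=P/3$, where $P=1+a(8-7\tau)\in[1+a,\,7/6]$. Follow this block with uniform attention of share $w=1-1/P$. The correlation returns to $2/3$, and $w\ge a/(1+a)$. This proves items 1 and 3.

The layer multiplies $s$ by at most
$$\frac{\kappa'(1)}P=1-\frac{3a\tau}P\le1-a,$$
which proves item 4.

**Backward Pass.** Let $\Delta=G-g$. The FFN block multiplies $g$ by $p_1=\ell+20a=1+10a(1-\tau)$. It multiplies $\Delta$ by $p_2=\kappa'(2/3)=1+a(2-10\tau)\in(0,1)$.

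In the attention block, $v\ge1-P/3\ge11/18$, so $\chi=(P-1)/v\le5.5a$. By (10), the layer acts on $(g,\Delta)$ through the positive matrix
$$\mathcal M=\frac1P\begin{pmatrix}p_1(1+\chi/L)&p_2\,\chi/L\\ p_1\chi(1-1/L)&p_2\big(1+\chi(1-1/L)\big)\end{pmatrix}.$$

At $\tau=2/3$ we have $p_1=P$, so $\mathcal M_{11}>1$. At $\tau=1$ we have $p_1=1$, $p_2=1-8a$, $P=1+a$ and $\chi\le2a$, so both row sums are at most $1$. By continuity, some $\tau$ gives spectral radius exactly $1$. Fix this $\tau$.

The right and left Perron vectors are $(1,\Delta_*)$ and $(1,\omega)$, where
$$\Delta_*=\frac{\mathcal M_{21}}{1-\mathcal M_{22}},\qquad\omega=\frac{\mathcal M_{12}}{1-\mathcal M_{22}}.$$
We have $P(1-\mathcal M_{22})\ge P-p_2-\chi\ge2.5a$ and $p_1\le7/6$. Thus $\Delta_*\le3$ and $\omega\le2.2/L$.

Every interval starts from $(g,\Delta)=(1,0)\le(1,\Delta_*)$. Positivity then gives $g\le1$ and $\Delta\le3$ after any number of layers. The quantity $g+\omega\Delta$ stays equal to $1$, so $g\ge1-6.6/L\ge1/2$. This proves item 2 and completes Theorem 3. ∎

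### D.3 Optimal Small Branches

Fix $0<u\le\min(1/4,\,1-r_0)$, $L\ge4/u^2$ and $0<a\le u/2$. Use a bias block to reach $r=1-u$. Then repeat the following layer $N$ times.

Put $\sigma=a/u$. The FFN block has a constant coordinate and a bilinear coordinate, scaled so that
$$\kappa(z)=\sigma(1-3u)+\big(1-\sigma(2-3u)\big)z+\sigma z^2.$$
The linear term is the skip connection. We have
$$\kappa(1)=1,\qquad\kappa'(1)=1+3a,\qquad\kappa'(1-u)=1+a,\qquad1-\kappa(1-u)=(1+2a)u.$$
Uniform attention with $w=2a/(1+2a)$ then restores $r=1-u$. In that block $v\ge1-2u$, so $\chi\le2a(1+4u)\le4a$. For any $\varepsilon>0$, the scheme is $\varepsilon$-small once $a$ is small enough.

A full layer leaves $s$ unchanged. By (10) and $g\le G$, it satisfies
$$g^+\le(1+a)g+2au^2G,\qquad G^+\le(1+8au)\big((1+a)G+2ag\big).$$
It therefore multiplies $g+uG$ by at most
$$(1+8au)(1+a+2au)\le e^{a(1+10u)}.$$
A half layer at either end of an interval costs at most a factor $2$. Since $Na=(1+2a)S/2$,
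$$\log D\le\log\frac8u+\frac{(1+u)(1+10u)}2\,S.$$
Choose $u$ small in terms of $\xi$ and $r_0$. Then take the largest $N$ for which the right side is at most $B$. Each layer adds less than $1$ to $S$, so $S\ge(2-\xi)B$ for large $B$. This completes Theorem 4. ∎

### D.4 The Optimal Schedule

Let $m$ be large and put $r_*=e^{-1/m}\ge r_0$. Begin with a bias block that reaches $r_*$.

**Steps.** A *step* is one squaring block followed by $J=\lceil m\rceil$ uniform attention blocks, each with $1-w=(1+r_*)^{-1/J}$. It starts and ends at $r_*$. Its sensitivity is
$$J\big(1-(1+r_*)^{-1/J}\big)=\log2-O(1/m).$$
By (11), its factors $1+\chi$ have product at most $(1+r_*)/r_*^2\le2e^{2/m}$. Its squaring block has $\gamma\le r_*^{-1/2}=e^{1/(2m)}$.

**Phases.** A *phase of height* $z\in[0,m]$ has three parts:

1. $\lfloor z/\log2\rfloor$ steps.
2. A *reset* of $j$ squaring blocks, where $j$ is the least integer with $2^j\ge m^2+1$.
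3. A bias block that returns the correlation to $r_*$.

The reset starts with $s\le1/m$ and ends with $s\ge1/2$. By (12), its factors $\gamma$ have product at most $2^j\cdot2/m\le8m$. Over a whole phase, therefore,
$$\prod\gamma\le8em\le22m,\qquad\prod(1+\chi)\le e^{z+3}.\tag{13}$$

**Gain within a Phase.** Put $b=\log(1000m)$. We claim two bounds for a run of consecutive blocks inside a phase of height $z$.

- (a) The run multiplies $\hat G$ by at most $e^{b+z}$.
- (b) If the run reaches the end of the phase, it multiplies $\hat G$ by at most $e^b$.

Let $\hat G=Y$ at the start of the run, so that $\hat g\le Y$. Let $\bar g,\bar G$ denote $\hat g,\hat G$ divided by the product of the factors $\gamma$ met so far in the run. By (12), squaring fixes $\bar g$ and multiplies $\bar G-\bar g\ge0$ by $r$. Only attention increases $\bar G$. Thus $\bar G\le e^{z+3}Y$, and (13) gives (a).

For (b), a run without attention blocks has factor at most $22m$. Any other run contains the whole reset. In (11), the increments of $\bar g$ are bounded by a telescoping sum. Before the reset, this gives
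$$\bar g\le Y+\frac YL\Big(\prod(1+\chi)-1\Big)\le(1+e^3)Y,$$
because $e^z\le L$. The reset multiplies $\bar G-\bar g$ by
$$r_*^{1+2+\dots+2^{j-1}}=r_*^{2^j-1}\le e^{-m}.$$
Afterwards $\bar G\le(1+2e^3)Y\le42Y$. Hence $\hat G\le924mY$, which proves (b).

**The Entire Model.** For $i=1,\dots,\lfloor B/b\rfloor$, use a phase of height
$$z_i=\min(B-ib,\Lambda)\le m.$$
An interval that ends in phase $i$ consists, apart from the initial bias, of at most $i-1$ runs of type (b) and one of type (a). So $\hat G\le e^{ib+z_i}\le e^B$, and $D\le e^B$.

By (9), $\sum_iz_i\ge\mathcal I/b-m$. Therefore
$$S\ge\big(1-O(1/m)\big)\Big(\frac{\mathcal I}b-m-\frac Bb\Big)=\Big(1-O\Big(\frac1{\log m}\Big)\Big)\frac{m(2B-m)}{2\log m}.$$

At every depth, $1\ge s\ge1-r_*\ge1/(2m)$. Since $1\le\hat g\le\hat G\le e^B$, all gradient gains lie in $[1/(2m),\,2me^B]$. This completes Theorem 5. ∎

## E Discussion of Assumptions

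**Order of Limits.** Width and the number of heads tend to infinity first, with the scheme and $L$ fixed. The upper bounds on $S$ are uniform in depth, head size and temperature. We give no rate of convergence in the width.

**Inputs and Masks.** A scheme that works for all inputs must work for equally correlated ones, so the upper bounds on $S$ apply to it. The constructions are proved only for these inputs. Causal masks and position-dependent scores break the symmetry used in Appendix B and are not covered.

**Independent Weights.** Some assumption of this kind is necessary. Take uniform attention, a unit skip connection, and the value–output product $\sqrt{1-\sigma^2}\,W-(1-\sigma)I$. Here $W$ has i.i.d. $\mathcal N(0,1/d)$ entries and $\sigma\in[0,1]$. This is the form of product proposed by Trockman and Kolter (2023).

The block fixes token differences and multiplies the token mean by $\sigma I+\sqrt{1-\sigma^2}\,W$. In the wide limit it leaves $\Sigma$, $C$ and $T$ unchanged, so it can be repeated without distortion.

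**Training.** All results concern initialization, and we report no experiments. The constants in Appendix D.4 are large. That construction identifies the asymptotic limit, and we do not claim that it improves training at practical sequence lengths.
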